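\documentclass[a4paper]{jpconf}
\usepackage{amsmath,amssymb}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\sU}{{\tilde U}}
\newcommand{\oK}{{\mathsf K}}
\newcommand{\oW}{{\mathsf W}}
\newcommand{\oL}{{\mathsf L}}
\newcommand{\oD}{{\mathsf D}}
\newcommand{\trc}{\mathop{\rm tr}\nolimits}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Accidental Degeneracy of Distortion Modes in Two-Dimensional Continuous Attractor Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the two-dimensional continuous attractor neural network with Gaussian coupling, the eigenvalue of a distortion mode depends on its oscillator level $l$ but not on its angular quantum number $j$. We ask whether other isotropic couplings share this degeneracy, keeping the quadratic response and the global inhibition. The answer is negative for a class containing all finite sums of Gaussians with coefficients of either sign, and hence the usual Mexican hats. For a radial bump with nonzero central value, either the coupling and the bump are both Gaussian, or the degeneracy between $j$ and $j+2$ holds only on a set of $j$ of logarithmic density zero. The proof continues a trace formula to negative $j$, where it reduces to finite matrices. We also find the direction of the splitting in two cases. For monotone bumps of rapidly decaying, square-integrable positive mixtures of distinct Gaussians, the mode $(l,l-2)$ has a larger eigenvalue than the mode $(l,l)$. In particular, the width distortion is less damped than the elliptical one. At any fixed level, a sufficiently weak Gaussian inhibitory surround added to a Gaussian coupling gives the opposite order.
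\end{abstract}

\section{Introduction}

A continuous attractor neural network (CANN) represents a stimulus by the position of a localized bump of activity \cite{Amari77,BenYishai95,Zhang96}. Translating the bump costs nothing, whereas changes in the shape of a stable bump relax at rates set by the neuronal interactions. In two dimensions the bump can widen, become skewed, or take an elliptical or triangular form. Such distortions govern the instabilities of bumps and rings in neural fields with a step response \cite{Folias04,Owen07}, and they accompany the spontaneous motion of bumps \cite{Fung15}.

Fung, Wong and Wu \cite{Fung09,Fung10} obtained all the relaxation rates for a network with Gaussian coupling, quadratic response and global inhibition. In polar coordinates their modes carry the quantum numbers $(l,j)$ of the two-dimensional harmonic oscillator, and the eigenvalues listed in \cite{Fung09} show a coincidence. The width mode $(2,0)$ and the elliptical mode $(2,2)$ both have eigenvalue $1/2$. The skewness mode $(3,1)$ and the three-fold mode $(3,3)$ both have eigenvalue $1/4$, and the pattern continues at every level. Rotational invariance does not account for this, since it only relates $j$ to $-j$. The same paper proposes carrying the mode expansion over to Mexican-hat couplings. It is thus natural to ask which couplings keep the degeneracy, and which of two formerly degenerate distortions lasts longer when it is lost.

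The first question is an analogue of Bertrand's problem on closed orbits \cite{Bertrand}. For Schr\"odinger operators, the second is answered by the level-ordering results of Feldman, Fulton and Devoto \cite{Feldman79} and of Baumgartner, Grosse and Martin \cite{BGM85}: the oscillator levels split in a direction set by the convexity of the potential in $|\vx|^2$. These results concern second-order differential operators. For nonlocal operators, the closest results known to us are the ordering of the leading eigenvalues of different angular sectors \cite{Frank16} and bounds on the gap in the radial sector \cite{Mixed26}. Our problem is nonlocal and, for a Mexican hat, need not be self-adjoint. Moreover, the role of the potential is played by the bump, which is not known explicitly.

Here we treat couplings of \emph{Gaussian type}, a class defined below that includes differences of Gaussians and Gaussian-damped oscillations. For radial bumps with nonzero central value, we prove that the oscillator degeneracy forces the coupling and the bump to be Gaussian (Theorem 1). No positivity or closeness to the solvable model is assumed. We then order the modes $(l,l-2)$ and $(l,l)$ for monotone bumps of rapidly decaying, square-integrable positive Gaussian mixtures (Theorem 2). Finally, we order all the modes of a fixed level when a weak second Gaussian is added to the solvable coupling (Theorem 3).

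\section{The Model}

We use the network of \cite{Fung09} without external stimulus, and allow a general real radial coupling $J\in L^1\cap L^2(\mathbb R^2)$. The synaptic input $U$ and the neuronal response $r$ obey
\begin{equation}
\tau\frac{\partial U}{\partial t}=\rho\,J*r-U,\qquad
r=\frac{U^2}{1+k\rho\int U^2\,d\vx},
\label{eq:model}
\end{equation}
where $\rho$ is the neural density and $k$ is the global inhibition. As in \cite{Fung09}, the response is not rectified.

By a \emph{bump} we mean a real radial stationary state $\sU\in L^2\cap L^\infty$ with $\sU(0)\ne0$. Being a convolution, it is uniformly continuous, and so it vanishes at infinity. We write $\sU(\vx)=u(|\vx|^2)$ and $B=1+k\rho\int\sU^2$, and define
\begin{equation}
\oK f=\frac{2\rho}{B}J*f,\qquad \oW f=\sU f,\qquad \oL=\oK\oW .
\end{equation}
The condition of stationarity is
\begin{equation}
\sU=\tfrac12\oK(\sU^2).
\label{eq:stat}
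\end{equation}
A small distortion satisfies $\tau\,\partial_t\delta U=(F-1)\delta U$, with
\begin{equation}
Ff=\oL f-\frac{2k\rho}{B}\,\sU\int\sU f\,d\vx .
\end{equation}
We have $\oL\sU=2\sU$ and $F\sU=(2/B)\sU$, and the two operators agree modulo $\sU$. Their spectra therefore differ only in the eigenvalue of the height mode, and we work with $\oL$. Any other eigenvalue $\lambda$ of $\oL$ gives a distortion proportional to $e^{-(1-\lambda)t/\tau}$.

Let $\zeta=x_1+ix_2$. For $j\ge0$, \emph{sector} $j$ consists of the functions $\zeta^j\phi(|\vx|)$ in $L^2$, and we call $\phi$ the \emph{profile}. The restriction of $\oL$ to this sector is denoted by $\oL_j$. Reflection gives the same spectrum for angular number $-j$. For the coupling
\begin{equation}
J_0(\vx)=\frac{A}{2\pi a^2}e^{-|\vx|^2/(2a^2)},\qquad 0<k<k_c=\frac{A^2\rho}{32\pi a^2},
\label{eq:J0}
\end{equation}
with $A>0$, there is a bump proportional to $e^{-|\vx|^2/(4a^2)}$, and the nonzero eigenvalues of $\oL_j$ are \cite{Fung09}
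\begin{equation}
\lambda_{l,j}=2^{1-l},\qquad l=j,\ j+2,\ j+4,\dots
\label{eq:gauss}
\end{equation}
For a general coupling, we call $j$ \emph{degenerate} if the nonzero eigenvalues of $\oL_j$ are those of $\oL_{j+2}$ together with at most one more. Eigenvalues are counted with algebraic multiplicity. If the eigenvalues can be labelled by $(l,j)$ so that they depend only on $l$, then every $j$ is degenerate, whatever their values.

A real radial function is of \emph{Gaussian type} if there is a compact interval $I\subset(0,\infty)$ with the following property: for every complex neighbourhood of $I$, the function can be written as
\begin{equation}
\int e^{-\beta|\vx|^2}\mu(d\beta)
\label{eq:mix}
\end{equation}
with a complex measure $\mu$ compactly supported in that neighbourhood. Finite real linear combinations of Gaussians are of this type. By Cauchy's formula, each Gaussian in the combination may also be multiplied by a real entire function of $|\vx|^2$ of exponential type zero, such as a polynomial or $\cos(\omega|\vx|)$.

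We call $J$ an \emph{excitatory mixture} if it has the form (\ref{eq:mix}) with a positive measure on $(0,\infty)$, lies in $L^2$, and satisfies $\int|\vx|^nJ\,d\vx<\infty$ for all $n\ge0$. Examples are finite positive sums of Gaussians, $e^{-|\vx|}$, and the Bessel function $K_0(|\vx|)$.

\section{Solution to the Degeneracy Problem}

\begin{theorem}
Let $J$ be of Gaussian type and let $\sU$ be a bump. If $J$ and $\sU$ are both Gaussians, every $j$ is degenerate. In all other cases,
\begin{equation}
\sum_{j\le R,\ j\ {\rm degenerate}}\frac1{j+1}=o(\log R)\qquad(R\to\infty).
\label{eq:density}
\end{equation}
\end{theorem}

We first show that the bump is also of Gaussian type. This makes certain traces of $\oL_j$ entire functions of $j$. Their values at negative integers then determine the bump.

\subsection{Using Gaussians of Complex Width}

Let $W_\beta$ be multiplication by $e^{-\beta|\vx|^2}$, and let $H_v$ be convolution with $(\pi v)^{-1}e^{-|\vx|^2/v}$. In sector $j$ we put $\nu=j+1$ and $\psi_b=\zeta^je^{-b|\vx|^2}$. For parameters in the right half-plane,
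\begin{equation}
W_\beta\psi_b=\psi_{b+\beta},\qquad
H_v\psi_b=(1+vb)^{-\nu}\psi_{b/(1+vb)} .
\label{eq:action}
\end{equation}
The second formula is a Gaussian integral for $j=0$, and follows for other $j$ by applying $\partial_{\bar\zeta}^{\,j}$. Our assumption on $J$ says that
\begin{equation}
\oK=\int H_v\,\sigma(dv),
\label{eq:sigma}
\end{equation}
where $\sigma$ can be supported arbitrarily close to a fixed compact interval $I_J\subset(0,\infty)$. Thus $\oK$ is the Fourier multiplier $\kappa(|\xi|^2/4)$, where $\kappa(s)=\int e^{-vs}\sigma(dv)$ is entire.

\begin{lemma}
If $J$ is of Gaussian type, so is every bump.
\end{lemma}

\noindent\emph{Proof.} Let $M(R)=\sup_{|\vx|\ge R}|\sU|$. We split the convolution in Eq.~(\ref{eq:stat}) at distance $h$. Since $J$ has Gaussian decay, there are constants $C,c>0$ with
\[
M(R+h)\le CM(R)^2+Ce^{-ch^2}.
\]
Choose $R_0$ with $2CM(R_0)\le e^{-1}$, and set $R_{n+1}=R_n+2^{n/2}h_0$ with $h_0$ large. Induction gives $2CM(R_n)\le e^{-2^n}$. As $R_n=O(2^{n/2})$, it follows that $|u(s)|\le C'e^{-c's}$ for $s\ge0$, with $c'>0$.

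By Eqs.~(\ref{eq:stat}) and (\ref{eq:sigma}), $\sU(x_1,0)$ extends to an even entire function of $x_1$ bounded by $Ce^{C|x_1|^2}$. Hence $u$ is entire of exponential type. Its Borel transform $\int_0^\infty u(s)e^{\beta s}ds$ is holomorphic for $\re\beta<c'$ and continues to all large $|\beta|$. P\'olya's representation \cite[Ch.~5]{Boas} recovers $u$ by integrating this transform against $e^{-\beta s}$ around its singularities. It gives $\sU$ the form (\ref{eq:mix}), with $\mu$ compactly supported in the open right half-plane.

It remains to move the support towards the real axis. Fix $v_0,\delta>0$ so small that $\re\beta\ge\delta$ on the support of $\mu$, and that $I_J$ lies in the interior of $\mathcal D\cap\{\re v\ge v_0\}$. Here $\mathcal D$ is the closed disc with diameter $[0,1/(2\delta)]$. Call $|\im z|/\re z$ the slope of $z$; it is unchanged by $z\mapsto1/z$. Given $\varepsilon>0$, take $\sigma$ supported in $\mathcal D\cap\{\re v\ge v_0\}$, on points of slope at most $\varepsilon$.

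Substituting (\ref{eq:mix}) into Eq.~(\ref{eq:stat}) gives a new representation of $\sU$, supported on the points
\[
\beta'=\frac1{v+\omega},\qquad \omega=\frac1{\beta_1+\beta_2},
\]
where $\beta_1,\beta_2$ lie in the old support. Since $\omega\in\mathcal D$, we have $v+\omega\in2\mathcal D$, and so $\re\beta'\ge\delta$ again. Also $|\beta'|\le1/v_0$. If the old slopes are at most $\theta$, the new ones are at most
\[
\frac{\varepsilon\re v+\theta\re\omega}{\re v+\re\omega}\le\varepsilon+\frac{\theta}{1+2\delta v_0}.
\]
After finitely many substitutions the slopes are bounded by a fixed multiple of $\varepsilon$. The lemma follows, with the interval $I_U=[\delta,1/v_0]$. \hfill$\square$

\subsection{Using Complex Angular Quantum Numbers}

We will meet functions satisfying
\begin{equation}
|f(\nu)|\le C\exp\big(C_1|\re\nu|+\eta|\im\nu|\big).
\label{eq:growth}
\end{equation}
Let $\mathcal E$ be the class of entire functions that satisfy such a bound for every $\eta>0$. It is closed under sums, products and $\nu\mapsto-\nu$. We need three classical facts.

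\begin{itemize}
\item[(i)] An entire function satisfying (\ref{eq:growth}) with $\eta<\pi$ vanishes identically if it vanishes at the positive integers (Carlson's theorem \cite[Ch.~9]{Boas}).

\item[(ii)] The positive integer zeros of a nonzero $f\in\mathcal E$ satisfy $\sum_{\nu\le R}1/\nu=o(\log R)$. Indeed, Carleman's formula \cite[Ch.~1]{Boas} bounds $\sum_{\nu\le R}(1/\nu-\nu/R^2)$ by $(\eta/\pi)\log R+O(1)$ for every $\eta>0$.

\item[(iii)] An even $f\in\mathcal E$ is a polynomial if it is polynomially bounded on an increasing sequence of positive integers with bounded gaps.
\end{itemize}

Fact (iii) follows from the Duffin--Schaeffer theorem \cite{Duffin45}, \cite[Ch.~10]{Boas}. That theorem concerns a function holomorphic in $\re\nu\ge0$ which satisfies (\ref{eq:growth}) there with $\eta<\pi$. If the function is bounded on a separated real sequence $\nu_n=n+O(1)$, then it is bounded on the positive axis. We apply this to $f(\nu)/(1+\nu)^p$ with $p$ large, after thinning the sequence and rescaling $\nu$. By evenness, $f$ is then polynomially bounded on the real line. The Phragm\'en--Lindel\"of principle extends the bound to the plane, which proves (iii).

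Now consider $T=H_{v_1}W_{\beta_1}\cdots H_{v_m}W_{\beta_m}$, first with positive parameters. By Eq.~(\ref{eq:action}),
\begin{equation}
T\psi_b=(g_{21}b+g_{22})^{-\nu}\psi_{g\cdot b},\qquad
g=\prod_{i=1}^m\begin{pmatrix}1&0\\v_i&1\end{pmatrix}\begin{pmatrix}1&\beta_i\\0&1\end{pmatrix},
\label{eq:g}
\end{equation}
where $g\cdot b$ is the M\"obius action. This is the usual correspondence between Gaussian operators and $2\times2$ matrices \cite{Howe88}.

The matrix $g$ has positive entries and determinant 1. It therefore has an eigenvector $(b_*,1)$ with $b_*>0$ and eigenvalue $\Lambda>1$. The M\"obius map fixes $b_*$ and has derivative $\Lambda^{-2}$ there. Differentiating Eq.~(\ref{eq:g}) in $b$ shows that $T$ is triangular on the functions $|\vx|^{2n}\psi_{b_*}$, with diagonal entries $\Lambda^{-\nu-2n}$. These functions are complete in the sector, and Gram--Schmidt orthonormalization preserves the triangular form and the diagonal.

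If $J$ and $\sU$ are Gaussians, $\oL$ is a multiple of $H_vW_\beta$. Its eigenvalues then depend only on $j+2n$, which is the first assertion of Theorem 1.

In general, the traces of $T$ in sectors $j$ and $j+2$ satisfy
\begin{equation}
\trc_jT-\trc_{j+2}T=\Lambda^{-\nu}.
\label{eq:trace}
\end{equation}
The same cancellation underlies the transfer-operator formula for dynamical zeta functions \cite{Mayer91}. For parameters in the right half-plane, the kernel of $H_vW_\beta$ is a Schwartz function depending holomorphically on $(v,\beta)$. So these operators form a holomorphic family of trace class. Also, $\log\Lambda$ is holomorphic near the compact set $(I_J\times I_U)^m$ and is real and positive on it. Hence Eq.~(\ref{eq:trace}) holds in a complex neighbourhood of this set.

By Lemma 1, $\oL=\iint H_vW_\beta\,\sigma(dv)\mu(d\beta)$, with supports as close to $I_J$ and $I_U$ as we wish. We define
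\begin{equation}
Z_m(\nu)=\int\Lambda^{-\nu}\prod_{i=1}^m\sigma(dv_i)\mu(d\beta_i),\qquad\nu\in\mathbb C,
\end{equation}
and obtain
\begin{equation}
Z_m(j+1)=\trc\oL_j^m-\trc\oL_{j+2}^m .
\label{eq:Z}
\end{equation}
By (i), $Z_m$ does not depend on the measures once their supports are close enough to the intervals. Shrinking the supports makes $\im\log\Lambda$ arbitrarily small, so $Z_m\in\mathcal E$. Moreover, $Z_m(\nu)\to0$ as $\nu\to+\infty$.

For the rest of this section, suppose that Eq.~(\ref{eq:density}) fails. If $j$ is degenerate, Lidskii's trace theorem and Eq.~(\ref{eq:Z}) give $Z_m(j+1)=\lambda^m$ for all $m$. Here $\lambda$ is the additional eigenvalue, or zero if there is none. Writing $Z=Z_1$ and applying (ii) to $Z_m-Z^m$, we conclude that
\begin{equation}
Z_m(\nu)=Z(\nu)^m\qquad\mbox{for all }m\ge1\mbox{ and all }\nu\in\mathbb C .
\label{eq:power}
\end{equation}

\subsection{Using Negative Angular Quantum Numbers}

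At negative integers $\nu$, finite-dimensional representations appear, as they do in the theory of period functions \cite{Lewis01}. The $N$th symmetric power of $g$ has trace $\sum_{i=0}^N\Lambda^{N-2i}$. In a suitable basis $e_0,\dots,e_N$, the two triangular factors in Eq.~(\ref{eq:g}) are represented by $e^{vY}$ and $e^{\beta X}$, where
\[
Xe_i=e_{i-1},\qquad Ye_i=(i+1)(N-i)\,e_{i+1},\qquad e_{-1}=e_{N+1}=0 .
\]
Integrating $e^{vY}e^{\beta X}$ against $\sigma$ and $\mu$ gives the matrix
\begin{equation}
M_N=\kappa(-Y)\,u(-X).
\end{equation}
Consequently $\trc M_N^m=\sum_{i=0}^NZ_m(N-2i)$ for all $m$. By Eq.~(\ref{eq:power}), the eigenvalues of $M_N$ are the numbers $Z(N-2i)$. Hence
\begin{equation}
\det(\lambda-M_N)=\big(\lambda-Z(N)\big)\big(\lambda-Z(-N)\big)\det(\lambda-M_{N-2}).
\label{eq:char}
\end{equation}

On the other hand, $M_N$ is a lower triangular matrix times an upper triangular one. Write
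\[
\kappa(-s)=\kappa_ds^d+O(s^{d+1}),\quad\kappa_d\ne0,\qquad u(-s)=\sum_nc_ns^n,\quad c_0\ne0,
\]
with $c_n=0$ for $n<0$. We have $d=0$ unless excitation and inhibition balance exactly, that is, unless $\int J=0$.

The first $d$ rows of $M_N$ vanish. Consider the remaining principal block, with indices $d,\dots,N$. It is the product of a triangular block of $\kappa(-Y)$, with diagonal entries
\[
\kappa_d\,\frac{(i+d)!}{i!}\,\frac{(N-i)!}{(N-i-d)!},\qquad 0\le i\le N-d,
\]
and a Toeplitz block of $u(-X)$, with determinant
\[
D_N=\det\big(c_{d+i'-i}\big)_{0\le i,i'\le N-d}.
\]
Comparing the coefficients of $\lambda^d$ in Eq.~(\ref{eq:char}) gives, for $N\ge d+2$,
\begin{equation}
Z(N)Z(-N)\,D_{N-2}=\kappa_d^2\left[\frac{N!\,(N-1)!}{(N-d)!\,(N-1-d)!}\right]^2D_N .
\label{eq:reflect}
\end{equation}
For $d=0$ we have $D_N=c_0^{N+1}$, and this says simply that $Z(N)Z(-N)$ is a nonzero constant.

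\begin{lemma}
If Eq.~(\ref{eq:power}) holds, then $u$ has finitely many zeros in $\mathbb C$.
\end{lemma}

\noindent\emph{Proof.} Suppose that $u$ has infinitely many zeros. We first show that $D_{N-2}\ne0$ and $|D_N|\le C|D_{N-2}|$ along a sequence of $N$ with bounded gaps. This is clear for $d=0$.

For $d\ge1$, expand $1/u(-s)=\sum\gamma_ns^n$. The two Jacobi--Trudi formulas for a rectangular partition \cite[Ch.~I]{Macdonald} give
\[
D_N=\pm c_0^{N+1}\det\big(\gamma_{N+1-d+i'-i}\big)_{0\le i,i'<d}.
\]
Up to the order of its rows, this is a $d\times d$ Hankel determinant of the Taylor coefficients of a meromorphic function. Hadamard's theorem on such determinants \cite{Hadamard} states that
\[
R:=\limsup|D_N|^{1/N}=|s_1\cdots s_d|^{-1}>0,
\]
where $s_1,\dots,s_d$ are the $d$ poles of smallest modulus, counted with multiplicity.

Subtracting principal parts in a large disc shows that, for any $\varrho>0$, $\gamma_n$ is a finite sum of terms $n^p\omega^n$, with constant coefficients, plus $O(\varrho^n)$. The same is then true of $D_N$. Taking $\varrho<R$, we obtain
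\[
D_N=R^NN^p\big(q(N)+o(1)\big),\qquad q(N)=\sum_{i=1}^{n_0}q_i\omega_i^N,
\]
with $n_0\ge1$, nonzero $q_i$ and distinct $\omega_i$ of modulus 1. The Vandermonde matrix of the $\omega_i$ is invertible. So $|q|$ exceeds a fixed positive constant at one of any $n_0$ consecutive integers. This gives the required sequence.

By Eq.~(\ref{eq:reflect}), $Z(N)Z(-N)=O(N^{4d})$ along this sequence. By (iii), $Z(\nu)Z(-\nu)$ is a polynomial. Thus $Z$ either vanishes identically or has finitely many zeros. In both cases we can write $Z(\nu)=P(\nu)e^{-\ell\nu}$ with a polynomial $P$, by Hadamard factorization. We may take $\ell$ real since $Z\in\mathcal E$, and positive since $Z(\nu)\to0$ as $\nu\to+\infty$.

For $m=1$, Eq.~(\ref{eq:g}) gives $v\beta=\Lambda+\Lambda^{-1}-2$. Expanding the $n$th power of this identity and integrating, we find
\begin{equation}
\int v^n\sigma(dv)\int\beta^n\mu(d\beta)
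=P(-\partial_\ell)\,(2\cosh\ell-2)^n=Q(n)\,(2\cosh\ell-2)^n
\label{eq:mellin}
\end{equation}
for a polynomial $Q$. By (i), this extends to all complex $n$.

At integers $n\ge0$, the two integrals on the left are $(-1)^n\kappa^{(n)}(0)$ and $(-1)^nu^{(n)}(0)$. Neither vanishes identically, so $Q\ne0$. Hence $\int\beta^n\mu(d\beta)$ is an entire function of $n$, of exponential type, with finitely many zeros. It therefore equals $Q_1(n)\beta_0^n$ for a polynomial $Q_1$. But then
\[
u(s)=\sum_{n\ge0}Q_1(n)\frac{(-\beta_0s)^n}{n!}
\]
is a polynomial times an exponential, contrary to our assumption. \hfill$\square$

\medskip
We can now complete the proof of Theorem 1. By Lemma 2, $u(s)$ is a polynomial of some degree $n$ times $e^{-\beta_0s}$. Here $\beta_0>0$, because $u$ is real and decays on the positive axis. The Fourier transforms of $\sU$ and $\sU^2$ are then Gaussians times polynomials in $|\xi|^2$, of degrees $n$ and $2n$ respectively. By Eq.~(\ref{eq:stat}) their ratio is $\kappa(|\xi|^2/4)/2$, which is entire in $|\xi|^2$. This requires $2n\le n$, so $n=0$. Thus $\sU$ is a Gaussian, $\kappa$ is an exponential, and $J$ is a Gaussian. \hfill$\square$

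\section{Splitting of the Distortion Modes}

\subsection{Excitatory Mixtures}

Let $J$ be an excitatory mixture. The measure $\sigma$ in Eq.~(\ref{eq:sigma}) is now positive on $(0,\infty)$ with all moments finite, and every bump is positive. The operator $\oL$ has the same nonzero spectrum as $\oW^{1/2}\oK\oW^{1/2}$, which is compact, positive and injective. We list the eigenvalues in sector $j$ in decreasing order as $\lambda_{j,j},\lambda_{j+2,j},\dots$

In this sector $H_v$ has the radial kernel $(2/v)e^{-(|\vx|^2+|\vy|^2)/v}I_j(2|\vx||\vy|/v)$, where $I_j$ is the modified Bessel function. The kernel is positive and strictly decreasing in $j$. By the Perron--Frobenius theorem, $\lambda_{j,j}$ is simple and strictly decreasing in $j$. Its eigenfunction has a positive profile, and no other eigenvalue has an eigenfunction with a nonnegative profile.

\begin{theorem}
Let $J$ be an excitatory mixture other than a single Gaussian, and let $\sU$ be a bump that is nonincreasing in $|\vx|$. Then
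\[
\lambda_{l,l-2}>\lambda_{l,l}\qquad\mbox{for every }l\ge2 .
\]
\end{theorem}

For $l=2$ this compares the width and elliptical modes, and for $l=3$ the skewness and three-fold modes. Within this class, a single one of these coincidences therefore identifies the Gaussian coupling.

We first note that $\sU$ and the eigenfunctions of $\oL$ are Schwartz functions. The multiplier of $\oK$ is bounded, radially decreasing and square-integrable, hence $O(1/|\xi|)$. So $\oK$ gains one derivative, and iteration puts $\sU$ and then each eigenfunction $f$ in every Sobolev space. For $M(R)=\sup_{|\vx|\ge R}|f|$, the eigenvalue equation gives $M(2R)\le o(1)M(R)+O(R^{-n})$ for every $n$. Thus $f$ decays rapidly, and by interpolation so do its derivatives. This includes $f=\sU$.

\begin{lemma}
A nonincreasing bump of an excitatory mixture has the form (\ref{eq:mix}), with a positive measure $\mu$ on $(0,\infty)$ whose moments are all finite.
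\end{lemma}

\noindent\emph{Proof.} The function $f_n=(-\partial_{\bar\zeta})^n\sU$ lies in sector $n$ and has profile $(-1)^nu^{(n)}(|\vx|^2)$. Differentiating Eq.~(\ref{eq:stat}) gives
\[
(1-\oL_n)f_n=\frac12\,\oK\sum_{0<i<n}\binom ni f_if_{n-i},\qquad n\ge1 .
\]
The profile of $f_1$ is nonnegative, so $\lambda_{1,1}=1$ and $\lambda_{n,n}<1$ for $n\ge2$. For these $n$, the Neumann series of $(1-\oL_n)^{-1}$ preserves nonnegative profiles. By induction, $(-1)^nu^{(n)}\ge0$ for all $n$, and Bernstein's theorem on completely monotone functions gives $\mu$. It has no atom at 0 because $\sU$ decays, and it has finite moments because $\sU$ is smooth. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem 2.} Fix $j=l-2$ and $\nu=j+1$. For a Schwartz function $f$ in sector $j$ with real profile, put $\hat f(\vx)=i^j\pi^{-1}\int e^{-2i\vx\cdot\vy}f(\vy)\,d\vy$. This map is unitary and sends $\psi_b$ to $b^{-\nu}\psi_{1/b}$. We may therefore define
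\begin{equation}
\Phi_f(p,q)=q^{-\nu}\int\overline{\psi_{p/q}}\,f\,d\vx=p^{-\nu}\int\overline{\psi_{q/p}}\,\hat f\,d\vx .
\label{eq:Phi}
\end{equation}
Together, the two expressions show that $\Phi_f$ is smooth on $\Omega=[0,\infty)^2\setminus\{0\}$. It is homogeneous of degree $-\nu$. By Eq.~(\ref{eq:action}), $\oW$ and $\oK$ act on such transforms, in every sector, as
\begin{equation}
\oW\Phi(p,q)=\int\Phi(p+\beta q,q)\,\mu(d\beta),\qquad
\oK\Phi(p,q)=\int\Phi(p,q+vp)\,\sigma(dv).
\end{equation}
We use these formulas for all continuous functions on $\Omega$ that are homogeneous of negative degree. They preserve the class $C^1$, since $\mu$ and $\sigma$ have finite first moments.

Let $f_*$ be the leading eigenfunction of $\oL_j$, and let $h=\Phi_{f_*}$. By Lemma 3, the Fourier transform turns $\oW$ into convolution with a positive mixture of Gaussians. It turns $\oK$ into multiplication by a positive function. So the Perron--Frobenius theorem applies on that side too, and $\hat f_*$ and $\widehat{\oW f_*}$ have positive profiles. In particular $h>0$ on $\Omega$. The Laplace transform of a positive function is strictly log-convex, so Eq.~(\ref{eq:Phi}) also gives
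\begin{equation}
\partial_p^2\log h>0,\qquad\partial_q^2\log\oW h>0\qquad\mbox{on }\Omega .
\label{eq:logconvex}
\end{equation}
On the edges $q=0$ and $p=0$ respectively, these inequalities follow from homogeneity.

For $\Phi\in C^1(\Omega)$ homogeneous of degree $-\nu$, define
\begin{equation}
\oD_h\Phi=-\frac hq\,\partial_p\frac\Phi h=\frac hp\,\partial_q\frac\Phi h
=\frac h{p^2+q^2}\,\partial_\vartheta\frac\Phi h ,
\label{eq:D}
\end{equation}
where $\vartheta$ is the polar angle of $(p,q)$. This is continuous on $\Omega$ and homogeneous of degree $-\nu-2$, which is the degree belonging to sector $j+2$.

The ratio $\oW\Phi/\oW h$ is the mean of $(\Phi/h)(p+\beta q,q)$ under the probability measure proportional to $h(p+\beta q,q)\mu(d\beta)$. Differentiating this mean in $p$ gives, for $q>0$,
\begin{equation}
\oD_{\oW h}\oW\Phi=\oW\oD_h\Phi-\frac{\oW h}{q}\,{\rm Cov}\Big(\frac\Phi h,\ \partial_p\log h\Big).
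\label{eq:cov}
\end{equation}
Suppose that $\oD_h\Phi\ge0$. Then the first entry of the covariance is nonincreasing in $\beta$, and the second is increasing by Eq.~(\ref{eq:logconvex}). The covariance is therefore nonpositive, and $\oD_{\oW h}\oW\Phi\ge\oW\oD_h\Phi\ge0$.

We repeat the calculation for $\oK$, with $\oW h$ and $\oW\Phi$ in place of $h$ and $\Phi$, using the second expression in Eq.~(\ref{eq:D}). The covariance now enters with a plus sign, and both its entries are nondecreasing in $v$. Since $\oK\oW h$ is a multiple of $h$, we obtain
\begin{equation}
\oD_h\Phi\ge0\quad\Longrightarrow\quad
\oD_h\oL\Phi\ \ge\ \oK\oD_{\oW h}\oW\Phi\ \ge\ \oL\oD_h\Phi\ \ge\ 0 .
\label{eq:compare}
\end{equation}
The inequalities extend to the edges of $\Omega$ by continuity.

The measure $\mu$ is not a point mass, since otherwise Eq.~(\ref{eq:stat}) would make $J$ a Gaussian. So if $\oD_h\Phi>0$, the covariance in Eq.~(\ref{eq:cov}) is strictly negative wherever $q>0$. The operator $\oK$ samples only points with a positive second coordinate. In this case, therefore, $\oD_h\oL\Phi>\oL\oD_h\Phi$ on all of $\Omega$.

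Let $h_+>0$ be the transform of the leading eigenfunction in sector $j+2$, so that $\oL h_+=\lambda_{l,l}h_+$. Integrating in $\vartheta$, we find $\Phi_+$ with $\oD_h\Phi_+=h_+$. The strict inequality, homogeneity and compactness of the quarter circle give a number $\lambda'>\lambda_{l,l}$ such that
\[
\oD_h\oL\Phi_+\ge\lambda'\,\oD_h\Phi_+ .
\]
Now take $f=|\vx|^2f_*$. Then $\Phi_f=-q\,\partial_ph$, and so $\oD_h\Phi_f=h\,\partial_p^2\log h\ge c\,h_+$ for some $c>0$. Applying Eq.~(\ref{eq:compare}) to $\oL^n\Phi_f-c\lambda'^n\Phi_+$, we get by induction
\[
\oD_h\Phi_{\oL^nf}\ge c\,\lambda'^nh_+ .
\]
At $(p,q)=(1,1)$, the left side is a bounded linear functional on $L^2$, evaluated at $\oL^nf$. This functional vanishes on $f_*$. The spectral theorem for $\oW^{1/2}\oK\oW^{1/2}$ shows that $\oL^nf$ is a multiple of $f_*$ plus $O(\lambda_{l,l-2}^n)$ in $L^2$. Hence $\lambda_{l,l-2}\ge\lambda'>\lambda_{l,l}$. \hfill$\square$

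\subsection{A Weak Second Gaussian}

Near the solvable model, we can order all the modes of a level, for either sign of the perturbation.

\begin{theorem}
Let $J=J_0+\epsilon J_1$, where $J_0$ and $k$ are as in Eq.~(\ref{eq:J0}) and $J_1$ is a positive Gaussian of a different range. The Gaussian bump and each eigenvalue in Eq.~(\ref{eq:gauss}) continue analytically to small $\epsilon$. For each $l\ge2$ there is $\epsilon_l>0$ such that the continued eigenvalues $\lambda_{l,j}$, with $0\le j\le l$ and $l-j$ even, are strictly decreasing in $j$ for $0<\epsilon<\epsilon_l$, and strictly increasing in $j$ for $-\epsilon_l<\epsilon<0$.
\end{theorem}

When $J_1$ is wider than $J_0$ and $\epsilon$ is small and negative, the coupling is a Mexican hat. The elliptical distortion then outlasts the width distortion, so positivity cannot be dropped from Theorem 2.

\medskip
\noindent\emph{Proof.} Put $V=\rho\sU/B$, so that $V=J*V^2$ and $\oL f=2J*(Vf)$. By Eq.~(\ref{eq:gauss}), 1 is not an eigenvalue in sector 0 when $\epsilon=0$. Also, $\oL$ maps $L^2$ into $L^2\cap L^\infty$. The implicit function theorem thus gives an analytic family $V_\epsilon$ of radial solutions in $L^2\cap L^\infty$. The remaining condition, $B=1+(kB^2/\rho)\int V_\epsilon^2$, is a quadratic with discriminant $1-k/k_c>0$ at $\epsilon=0$. So the bump continues. Each eigenvalue is simple in its sector and continues as well.

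Let $f$ be the eigenfunction $(l,j)$ at $\epsilon=0$, with $l=j+2n$. The left eigenfunction is $V_0f$, and first-order perturbation theory gives
\begin{equation}
\frac{d\log\lambda_{l,j}}{d\epsilon}\bigg|_{\epsilon=0}
=\bigg\langle\frac{\dot V}{V_0}\bigg\rangle+\bigg\langle\frac{\hat J_1}{\hat J_0}\bigg\rangle ,
\qquad \dot V=\frac{dV_\epsilon}{d\epsilon}\bigg|_{\epsilon=0}.
\label{eq:first}
\end{equation}
The first average has weight $V_0|f|^2$, and the second has weight $\hat J_0|\widehat{V_0f}|^2$.

The profiles of $f$ and $\widehat{V_0f}$ are Gaussians times polynomials of degree $n$ in $|\vx|^2$. For different $n$ these functions are orthogonal, with weights $V_0$ and $\hat J_0$ respectively. Rescale $|\vx|^2$ to a variable $s$ so that $V_0\propto e^{-s/3}$ in the first case and $\hat J_0\propto e^{-s/3}$ in the second. Both averages then have density proportional to $s^jL_n^{(j)}(s)^2e^{-s}$, where $L_n^{(j)}$ is the Laguerre polynomial. We denote this common average by $\langle\cdot\rangle_{l,j}$.

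We use the multiplication formula $L_n^{(j)}(cs)=\sum_i\binom{n+j}ic^{n-i}(1-c)^iL_{n-i}^{(j)}(s)$ with $c=1/(1+\theta)$. Together with orthogonality, it gives
\begin{equation}
\langle e^{-\theta s}\rangle_{l,j}=(1+\theta)^{-l-1}\sum_{i=0}^n\binom ni\binom{l-n}i\theta^{2i},\qquad\theta>-1 .
\end{equation}
At fixed $l$, each coefficient is nondecreasing in $n\le l/2$, and the coefficient of $\theta^2$ is strictly increasing. For $j\le l-2$, the functional $S=\langle\cdot\rangle_{l,j}-\langle\cdot\rangle_{l,j+2}$ therefore vanishes on constants and is strictly positive on $e^{-\theta s}$ for $\theta\ne0$. The ratio $\hat J_1/\hat J_0$ is a positive multiple of such an exponential, so $S(\hat J_1/\hat J_0)>0$.

For small $\epsilon>0$, $J$ is an excitatory mixture. The translation eigenvalue 1 is still the largest in sector 1, because the rest of that spectrum stays near $[0,1/4]$. Its eigenfunction $\partial_{\bar\zeta}V_\epsilon$ thus has a profile of one sign, and $V_\epsilon$ is decreasing. By Lemma 3, $V_\epsilon/V_0$ is a positive mixture of functions $e^{-\theta s}$ with $\theta>-1/3$. Hence $S(V_\epsilon/V_0)\ge0$, with equality at $\epsilon=0$. The functional $V\mapsto S(V/V_0)$ is bounded on $L^\infty$, so we may differentiate to get $S(\dot V/V_0)\ge0$.

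By Eq.~(\ref{eq:first}), the difference $\lambda_{l,j}-\lambda_{l,j+2}$, which vanishes at $\epsilon=0$, has a strictly positive derivative there. This gives both orderings. \hfill$\square$

\section{Conclusion and Discussion}

The equal relaxation rates of the polar modes in \cite{Fung09} characterize that model among networks (\ref{eq:model}) with a coupling of Gaussian type and a radial bump of nonzero central value. In particular, no tuning of finitely many excitatory and inhibitory Gaussians restores the full degeneracy, unless they add up to a single Gaussian. Near the solvable model, the sign of the splitting carries information about the coupling. A weak excitatory Gaussian surround makes a distorted bump recover its circular shape faster than its width, and a weak inhibitory one has the opposite effect.

The argument of Section 3 uses the nonlinear equation only in Lemma 1 and in its last step. When $\kappa(0)u(0)\ne0$, the last step is unnecessary. In that case $Z(\nu)Z(-\nu)$ is a nonzero constant, so both factors in Eq.~(\ref{eq:mellin}) are pure exponentials. Theorem 1 therefore holds for any product of a convolution and a multiplication by functions of Gaussian type with $\kappa(0)u(0)\ne0$, whether or not one function is a stationary state for the other.

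Several questions remain. Theorems 1 and 2 concern a given bump, and we have constructed bumps only in the setting of Theorem 3. Theorem 1 does not cover a rectified response, or sign-changing couplings with exponential tails, since Lemma 1 is not available there. Under the assumptions of Theorem 2, we expect $\lambda_{l,j}>\lambda_{l,j+2}$ for every pair of modes in a level. We have proved this only for $j=l-2$, and for all $j$ in the perturbative setting of Theorem 3.

\end{document}
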